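# A short spectral proof of predictor-based delay compensation for the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a theorem of Katz and Fridman on the 1D heat equation with a constant input delay, Neumann actuation and nonlocal measurement. It states that two linear matrix inequalities (LMIs) guarantee a prescribed $L^2$ decay rate $\delta$ under a controller built from a chain of sub-predictors. We prove it without a Lyapunov functional. The solution map over one delay interval is compact, so only solutions proportional to $e^{st}$ matter, and one substitution into the LMIs excludes those with $\operatorname{Re}s\ge-\delta$. When the slow modes are observable, one diagonal scaling gives feasibility for every delay, with enough sub-predictors and observer modes. The classical predictor is treated in the same way. We make two corrections to the original statement. We restore a block omitted from two displayed matrices. For plants that already decay faster than $\delta$ without control, we also state a scalar condition that the original proof uses tacitly, and we show that the theorem fails without it.

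## I. Introduction

Finite-dimensional compensators for parabolic PDEs go back at least to [2], [3]. LMIs that determine the observer dimension were derived in [4], and their size was made independent of that dimension in [5]. Without delay, the neglected modes have also been handled by a small-gain theorem [6] and by mode-by-mode $L^2$ gains [7].

A long input delay can be compensated by the classical predictor [8] or by a chain of sub-predictors [9], [10]. Katz and Fridman [1] combined each of these with a finite-dimensional observer for the heat equation. They gave LMIs for exponential stability and proved them feasible for every delay. Later extensions cover boundary measurement [11] and semilinear equations [12].

The stability proof in [1] is the simplest earlier one that we know. It constructs classical solutions by a change of variables and differentiates a Lyapunov–Krasovskii functional with seven terms. It then applies Jensen's inequality, bounds the cross terms with the infinite-dimensional tail, and sends one weight to infinity to reduce the LMI. Feasibility is obtained by induction along the chain, with repeated Schur complements.

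This paper gives shorter proofs of Theorem 1 and Propositions 1 and 2 of [1], for the same controllers, LMIs and decay rate, subject to the two corrections in Remark 1. The key step is to pass to exponential solutions before estimating anything. On such a solution a delay is a scalar factor, the observer reproduces the intermediate modes exactly, and the tail is an explicit multiple of the input. The rest is a few lines of algebra.

The tools are classical. Eigenvalues determine the decay of an eventually compact semigroup [13], and Lemma 1 proves the case we need. Evaluating an LMI on an exponential is the easy direction of the Kalman–Yakubovich–Popov lemma [14], and delay LMIs were interpreted as small-gain conditions in [15]. Our tail bound is close in spirit to [6], [7], and the geometric weights in the feasibility proof come from [1]. Our contribution is the short proof obtained by combining these ideas.

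*Notations and preliminaries:* The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We use the orthonormal basis $\phi_0=1$, $\phi_n=\sqrt2\cos n\pi x$, and put
$$\lambda_n=n^2\pi^2,\qquad \|c\|_N^2=\sum_{n>N}\langle c,\phi_n\rangle^2 .$$
We write $|w|_U^2=w^*Uw$. Quadratic forms are evaluated on complex vectors, which does not affect the definiteness of a real symmetric matrix. The $M\times M$ matrix $J_M$ has ones on the superdiagonal and zeros elsewhere.

Besides the Arzelà–Ascoli theorem, we use two facts about a compact operator $\mathcal T$ on a complex Banach space [16, Theorems 4.25 and 10.13]. Every nonzero point of its spectrum is an eigenvalue with a finite-dimensional eigenspace, and $\|\mathcal T^j\|^{1/j}$ tends to its spectral radius.

## II. Predictors and exponential solutions

Let $q\in\mathbb R$, $r>0$ and $c\in L^2(0,1)$. With $v(t)=u(t-r)$, the plant is
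$$z_t=z_{xx}+qz,\quad z_x(0,t)=0,\quad z_x(1,t)=v(t),\quad y(t)=\langle z(\cdot,t),c\rangle .\tag{1}$$
Integration by parts shows that the coefficients $z_n=\langle z,\phi_n\rangle$ obey
$$\dot z_n=(q-\lambda_n)z_n+b_nv,\qquad b_n=\phi_n(1).\tag{2}$$
By a solution we mean a continuous $L^2$-valued function that satisfies (2). This includes the classical solutions of [1].

Fix $\delta>0$ and integers $N>N_0\ge0$ such that
$$\lambda_n-q-\delta>0,\qquad n>N_0.\tag{3}$$
Put $c_n=\langle c,\phi_n\rangle$ and $Z=\operatorname{col}\{z_n\}_{n=0}^{N_0}$. Let $A_0=\operatorname{diag}\{q-\lambda_n\}$, $B_0=\operatorname{col}\{b_n\}$ and the row $C_0=[c_n]$ be indexed by $0\le n\le N_0$. Define $A_1,B_1,C_1$ likewise for $N_0<n\le N$.

Assume $c_n\ne0$ for $n\le N_0$. The Hautus test then provides gains $K_0,L_0$ and matrices $P_c,P_o>0$ with
$$\begin{aligned}
\psi_c&:=P_c(A_0-B_0K_0)+(A_0-B_0K_0)^TP_c+2\delta P_c<0,\\
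\psi_o&:=P_o(A_0-L_0C_0)+(A_0-L_0C_0)^TP_o+2\delta P_o<0.
\end{aligned}\tag{4}$$
For the observers $\hat z$ defined below, we want a constant $D$ such that
$$\|z(\cdot,t)\|+\|z(\cdot,t)-\hat z(\cdot,t)\|\le De^{-\delta t}\|z(\cdot,0)\|,\qquad t\ge0.\tag{5}$$

Both controllers will be linear ODEs with finitely many delays $\tau_j\in[0,r]$:
$$\dot\xi(t)=\sum_jH_j\xi(t-\tau_j)+\ell y(t),\qquad u(t)=k\xi(t).\tag{6}$$
The closed-loop state $(z(\cdot,t),\xi(t+\cdot))$ lies in the complex Banach space $\mathcal H=L^2(0,1)\times C([-r,0];\mathbb C^{\dim\xi})$. An *$s$-solution* is a solution of (2), (6) of the form $(z,\xi)=e^{st}(z^\circ,\xi^\circ)$, $t\in\mathbb R$.

**Lemma 1.** *System (2), (6) defines a strongly continuous semigroup $T(t)$ on $\mathcal H$. Let $\mathcal V\subseteq\mathcal H$ be a closed invariant subspace that contains no nonzero $s$-solution with $\operatorname{Re}s\ge-\delta$. Then $\|T(t)|_{\mathcal V}\|\le Ce^{-\delta t}$ for some $C$ and all $t\ge0$.*

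*Proof.* Take an initial state of norm at most one, and let $C$ denote constants independent of it. On $[0,r]$ the input $v$ is prescribed by this state, and (2) gives
$$|z_n(t)-e^{(q-\lambda_n)t}z_n(0)|\le C\int_0^re^{(q-\lambda_n)\tau}d\tau\le\frac{C}{1+n^2}.$$
Hence $\sum z_n(t)\phi_n$ converges in $L^2$ uniformly on $[0,r]$, with $\|z(\cdot,t)\|\le C$ and $|z_n(r)|\le C/(1+n^2)$. Thus $y$ is continuous and bounded, and (6) has a unique solution on $[0,r]$, with $|\xi|+|\dot\xi|\le C$. Iterating defines the semigroup. The bound on $z_n(r)$ and the Arzelà–Ascoli theorem show that $T(r)$ is compact.

Now restrict to $\mathcal V$. Suppose that $T(r)$ has an eigenvalue $\sigma$ with $|\sigma|\ge e^{-\delta r}$. Its eigenspace is finite-dimensional and invariant under every $T(t)$, so on it $T(t)=e^{tE}$ for some matrix $E$. An eigenvector of $E$ gives a nonzero $s$-solution with $e^{sr}=\sigma$. Then $\operatorname{Re}s\ge-\delta$, a contradiction. So the spectral radius of $T(r)$ is below $e^{-\delta r}$, and $\|T(jr)\|\le Ce^{-\delta jr}$. Since $T$ is bounded on $[0,r]$, the claim follows. ∎

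### A. Sub-predictors

Let $M\ge1$ and $h=r/M$. The controller of [1] is
$$\begin{aligned}
\dot{\hat Z}_i(t)&=A_0\hat Z_i(t)+B_0u(t-(i-1)h)+L_0\big[y_i(t)-C_0\hat Z_i(t-h)\big],\quad 1\le i\le M,\\
\dot{\hat W}(t)&=A_1\hat W(t)+B_1v(t),\qquad u(t)=-K_0\hat Z_1(t),
\end{aligned}\tag{7}$$
where $y_i=C_0\hat Z_{i+1}$ for $i<M$ and $y_M=y-C_1\hat W$. The observer $\hat z(\cdot,t)$ is the combination of $\phi_0,\dots,\phi_N$ with coefficients $\operatorname{col}\{\hat Z_1(t-r),\hat W(t)\}$.

To state the LMIs, put $\epsilon=e^{-2\delta h}$, $\kappa_N=2/(N\pi^2)$ and
$$\begin{aligned}
G_e&=(J_M-I_M)\otimes L_0C_0,& F_e&=I_M\otimes A_0+G_e,\\
\mathcal L_e&=\operatorname{col}\{0,\dots,0,L_0,-L_0\},& \mathcal K_e&=[K_0,\dots,K_0],
\end{aligned}$$
with $\mathcal L_e=-L_0$ if $M=1$. The decision variables are matrices $P_0,P_e,S_e,R_e>0$ and scalars $Q,\alpha,\alpha_1>0$. For a vector $\eta=\operatorname{col}\{Z,X,\nu,d\}$ define
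$$f=(A_0-B_0K_0)Z+B_0\mathcal K_eX,\qquad g=F_eX+G_e\nu+\mathcal L_ed,$$
$$\begin{aligned}
\Omega(\eta)={}&2\operatorname{Re}\big[Z^*P_0(f+\delta Z)+X^*P_e(g+\delta X)\big]\\
&+\big[|X|_{S_e}^2-\epsilon|X+\nu|_{S_e}^2\big]+\big[h^2|g|_{R_e}^2-\epsilon|\nu|_{R_e}^2\big]-\epsilon Q|d|^2 .
\end{aligned}\tag{8}$$
With $\theta=1/\alpha+1/\alpha_1$, the two conditions are
$$\Omega(\eta)+\kappa_N\big(\alpha|K_0Z|^2+\alpha_1|\mathcal K_eX|^2\big)<0\quad\text{for all }\eta\ne0,\tag{9}$$
$$\theta\lambda_{N+1}+Q\|c\|_N^2<2(\lambda_{N+1}-q-\delta).\tag{10}$$
The left side of (9) is the quadratic form of the matrix $\Psi_0+h^2\Lambda_0^TR_e\Lambda_0$ in [1, (39)]. Inequality (10) is the scalar form $\Psi_2<0$ of [1, (38)].

*Remark 1.* Two points in the arXiv text of [1] need correction.

(i) The displayed $F_e$ and $G_e$ lack the block $L_0C_0$ in position $(M-1,M)$. This block is present in the error equations [1, (23)] that the matrices represent, so we restore it.

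(ii) The monotonicity step [1, (35)] needs $\theta\le2$. If $q+\delta\ge0$, in particular for every unstable plant, this follows from (10). If $q+\delta<0$, we assume it. Section II-C shows that the theorem is false without this assumption.

Suppose that (9), (10) and $\theta\le2$ hold, and consider an $s$-solution with $\operatorname{Re}s\ge-\delta$. We show in three steps that it vanishes. Differentiation now multiplies a signal by $s$, and a delay by $h$ multiplies it by $\rho=e^{-sh}$.

*Step 1: the tail.* By (2) and (3),
$$z_n=\frac{b_nv}{s+\lambda_n-q},\qquad n>N_0.\tag{11}$$
By (7), the same formula gives the entries of $\hat W$. Therefore
$$y-C_1\hat W=C_0Z+\zeta,\qquad \zeta:=\sum_{n>N}c_nz_n.\tag{12}$$
Since $\theta\le2$, inequality (10) persists when $\lambda_{N+1}$ is replaced by any $\lambda_n$, $n>N$. The inequality of arithmetic and geometric means then gives
$$\theta\lambda_n\,Q\|c\|_N^2\le(\lambda_n-q-\delta)^2\le|s+\lambda_n-q|^2 .$$
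By Cauchy–Schwarz, $b_n^2=2$ and $\sum_{n>N}n^{-2}\le1/N$,
$$Q|\zeta|^2\le Q\|c\|_N^2\sum_{n>N}\frac{2|v|^2}{|s+\lambda_n-q|^2}\le\sum_{n>N}\frac{2|v|^2}{\theta\lambda_n}\le\frac{\kappa_N}{\theta}|v|^2.\tag{13}$$

*Step 2: the prediction errors.* As in [1], align the sub-predictors in time and take differences:
$$p_i=\rho^{M-i+1}\hat Z_i,\quad p_{M+1}=Z,\quad e_i=p_{i+1}-p_i,\quad X=\operatorname{col}\{e_i\}_{i=1}^M .$$
The sum of the $e_i$ telescopes, so $v=-K_0p_1=\mathcal K_eX-K_0Z$. Equations (2), (7) and (12) read
$$(sI-A_0)p_i-B_0v=\begin{cases}\rho L_0C_0e_i,&i<M,\\ \rho L_0(C_0e_M+\zeta),&i=M,\\ 0,&i=M+1.\end{cases}$$
Subtracting consecutive equations gives $sX=(I_M\otimes A_0+\rho G_e)X+\rho\mathcal L_e\zeta$. Hence
$$f=sZ,\quad g=sX\qquad\text{for}\qquad\eta=\operatorname{col}\{Z,\ X,\ (\rho-1)X,\ \rho\zeta\}.\tag{14}$$

*Step 3: the substitution.* For $0\le\tau\le h$ we have $|e^{-s\tau}|\le e^{\delta h}$, and $1-\rho=s\int_0^he^{-s\tau}d\tau$. Thus
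$$\epsilon|\rho|^2\le1,\qquad \epsilon|\rho-1|^2\le h^2|s|^2 .$$
For $\eta$ in (14), the three bracketed terms of (8) are
$$2(\operatorname{Re}s+\delta)\big(|Z|_{P_0}^2+|X|_{P_e}^2\big),\quad (1-\epsilon|\rho|^2)|X|_{S_e}^2,\quad \big(h^2|s|^2-\epsilon|\rho-1|^2\big)|X|_{R_e}^2 .$$
All three are nonnegative. By (13), and Cauchy–Schwarz applied to $v=\mathcal K_eX-K_0Z$,
$$\Omega(\eta)\ge-Q|\zeta|^2\ge-\frac{\kappa_N}{\theta}|v|^2\ge-\kappa_N\big(\alpha|K_0Z|^2+\alpha_1|\mathcal K_eX|^2\big).$$
So (9) forces $\eta=0$. Then all $p_i$ and $v$ vanish, and by (11) so do $\hat W$ and the remaining modes.

Lemma 1 with $\mathcal V=\mathcal H$ now applies. The closed-loop state bounds both $z$ and $\hat z$, so we have proved the main theorem.

**Theorem 1** ([1, Theorem 1], corrected as in Remark 1). *Let $r,\delta>0$, $M\ge1$ and $N>N_0$, with $N_0,K_0,L_0$ as in (3), (4). Suppose that (9) and (10) hold for some matrices $P_0,P_e,S_e,R_e>0$ and scalars $Q,\alpha,\alpha_1>0$. If $q+\delta<0$, suppose also that $1/\alpha+1/\alpha_1\le2$. Then there is $D>0$ such that the plant (1) under the controller (7), started from zero history, satisfies (5) for every $z(\cdot,0)\in L^2(0,1)$.*

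We turn to feasibility. With $w=(A_0-L_0C_0)e-L_0C_0\nu$, the LMI [1, (41)] for one link of the chain says that the form
$$\mathcal J_h(e,\nu)=2\operatorname{Re}e^*P(w+\delta e)+|e|_S^2+h^2|w|_R^2-e^{-2\delta h}\big(|e+\nu|_S^2+|\nu|_R^2\big)$$
is negative definite. By (4) this is so for $h=0$, $S=0$, $P=P_o$ and $R$ a large multiple of $I$. By continuity it remains so for small $h>0$ and $S>0$. The hypothesis of the next result can therefore always be met.

**Proposition 1** ([1, Proposition 1]). *Let $\mathcal J_{h_0}$ be negative definite for some $h_0>0$ and $P,S,R>0$. For every $r>0$ and $M\ge r/h_0$, conditions (9) and (10) are feasible with $\alpha=\alpha_1=2$ for all large $N$. In particular, (5) holds for these $M$ and $N$, whatever the sign of $q+\delta$.*

*Proof.* The form $\mathcal J_h$ is nondecreasing in $h$, so it is negative definite at $h=r/M$. For $\mu>0$ let $\Lambda=\operatorname{diag}\{\mu^{2i}\}_{i=1}^M$ and take
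$$P_0=P_c,\quad P_e=\Lambda\otimes P,\quad S_e=\Lambda\otimes S,\quad R_e=\Lambda\otimes R,\quad Q=\mu^{2M+2}.$$
Let $e_i,\nu_i$ be the blocks of $X,\nu$. The $i$th block of $g$ is $(A_0-L_0C_0)e_i-L_0C_0\nu_i$ plus coupling terms that involve only $e_{i+1}$, $\nu_{i+1}$ and $d$.

In (8), replace $(e_i,\nu_i,d)$ by $(\mu^{-i}e_i,\mu^{-i}\nu_i,\mu^{-M-1}d)$. The weights cancel, and every coupling term, including $\mathcal K_eX$ in $f$, keeps a factor $O(1/\mu)$. As $\mu\to\infty$, the coefficients of the resulting form converge to those of
$$Z^*\psi_cZ+\sum_{i=1}^M\mathcal J_h(e_i,\nu_i)-\epsilon|d|^2,$$
which is negative definite. Fix $\mu$ so that $\Omega$ is negative definite. Neither $\Omega$ nor $Q$ depends on $N$. For large $N$, (9) holds because $\kappa_N\to0$, and (10) holds because $\theta=1$, $\|c\|_N\le\|c\|$ and $\lambda_{N+1}\to\infty$. ∎

### B. Classical predictor

The second controller of [1] keeps $\hat W$ from (7) and uses
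$$\dot{\hat Z}=A_0\hat Z+B_0v+L_0\iota,\qquad \iota=y-C_0\hat Z-C_1\hat W,\qquad u=-K_0\bar z,\tag{15}$$
$$\bar z(t)=e^{A_0r}\hat Z(t)+\int_{t-r}^te^{A_0(t-\tau)}B_0u(\tau)\,d\tau .\tag{16}$$
The observer $\hat z$ has coefficients $\operatorname{col}\{\hat Z,\hat W\}$. Differentiating (16) gives
$$\dot{\bar z}=(A_0-B_0K_0)\bar z+e^{A_0r}L_0\iota .$$
With this equation in place of (16), the controller has the form (6) for $\xi=\operatorname{col}\{\hat Z,\hat W,\bar z\}$. The difference $\Delta$ of the two sides of (16) then obeys $\dot\Delta=A_0\Delta$. So (16) defines a closed invariant subspace $\mathcal V$, which contains all states with zero controller history.

Put
$$\bar f=(A_0-B_0K_0)\bar z+e^{A_0r}L_0(C_0e+\zeta),\qquad \bar g=(A_0-L_0C_0)e-L_0\zeta .$$
For matrices $P_0,P_e,S>0$ and scalars $\alpha,Q>0$, consider the conditions
$$2\operatorname{Re}\big[\bar z^*P_0(\bar f+\delta\bar z)+e^*P_e(\bar g+\delta e)\big]+|\bar z|_S^2-Q|\zeta|^2<0\quad\text{for all }(\bar z,e,\zeta)\ne0,\tag{17}$$
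$$\alpha\kappa_NK_0^TK_0<e^{-2\delta r}S,\qquad \lambda_{N+1}/\alpha+Q\|c\|_N^2\le2(\lambda_{N+1}-q-\delta).\tag{18}$$
The LMIs [1, (54)] are the case in which $Q$ makes the last inequality an equality. As in Remark 1, we need $1/\alpha\le2$, which is automatic if $q+\delta\ge0$.

Take an $s$-solution in $\mathcal V$ with $\operatorname{Re}s\ge-\delta$, and put $e=Z-\hat Z$. Step 1 did not use the strictness of (10), so it applies with $\theta=1/\alpha$. It gives $\iota=C_0e+\zeta$, whence $\bar f=s\bar z$ and $\bar g=se$. It also gives
$$Q|\zeta|^2\le\alpha\kappa_N|v|^2\le\alpha\kappa_Ne^{2\delta r}|K_0\bar z|^2\le|\bar z|_S^2 .$$
The left side of (17) is thus nonnegative, so $\bar z=e=0$ and $u=0$. By (16), $Z=\hat Z=0$, and by (11) the whole solution vanishes. Lemma 1 yields (5).

For feasibility take $\alpha=1$, $P_0=P_c$, $P_e=\mu^2P_o$, $Q=\mu^4$ and $S=I/\mu$. Replace $(e,\zeta)$ by $(e/\mu,\zeta/\mu^2)$. As $\mu\to\infty$, the matrix of (17) tends to $\operatorname{diag}\{\psi_c,\psi_o,-1\}<0$. Once a large $\mu$ is fixed, (18) holds for all large $N$. Increasing $Q$ to the value used in [1] preserves (17). This proves the following result.

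**Proposition 2** ([1, Proposition 2], corrected as in Remark 1(ii)). *Let $N>N_0$, with $N_0,K_0,L_0$ as in (3), (4). Suppose that (17) and (18) hold, and that $1/\alpha\le2$ if $q+\delta<0$. Then the plant (1) under the controller (15), (16), started from zero history, satisfies (5). For every $r>0$, these conditions are feasible for all large $N$.*

### C. An example for Remark 1

We show that the assumption $\theta\le2$ cannot be removed from Theorem 1. The proofs above do not depend on this example. For an integer $m\ge1$ take
$$a=m^2,\quad N_0=0,\quad N=M=c_0=1,\quad \delta=K_0=L_0=a,\quad q=-2a,\quad r=r_0/a .$$
Conditions (3) and (4) hold.

For $a=1$ and a small fixed $r_0>0$, the proof of Proposition 1 makes $\Omega$ negative definite. So (9) holds with small $\alpha=\alpha_1$. Multiplying all decision variables by one constant, we arrange $\alpha=\alpha_1=8\pi^2$. Let $Q_0$ be the resulting value of $Q$.

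For general $a$, keep $P_0,P_e$, multiply $S_e,R_e,Q$ by $a$, and divide $\alpha,\alpha_1$ by $a$. This multiplies the left side of (9) by $a$, so (9) still holds. Choose
$$c=\phi_0-(mQ_0)^{-1/2}\sum_{n=2}^{m+1}(-1)^n\phi_n .$$
Then $\|c\|_1^2=1/Q_0$, and (10) becomes the true inequality $a+a<2(4\pi^2+a)$.

Suppose that (5) holds for $z(\cdot,0)=\phi_2$. Then $v$ is bounded and has a Laplace transform $\tilde v(s)$ for $s>0$. Transforming (2) and (7) gives
$$\chi(s)\tilde v(s)=-\frac{c_2}{s+\lambda_2+2a}\ne0,\tag{19}$$
where
$$\chi(s)=\frac{(s+3a)e^{sr}+a}{a^2}+\frac1{s+2a}-\sqrt{\frac2{mQ_0}}\ \sum_{n=2}^{m+1}\frac1{s+\lambda_n+2a}.$$
Since $\lambda_{m+1}\le4\pi^2a$,
$$a\chi(0)\le\frac92-\frac{\sqrt{2m/Q_0}}{4\pi^2+2},$$
which is negative for large $m$. Also $\chi(s)\to+\infty$ as $s\to+\infty$. So $\chi$ has a positive zero, which contradicts (19). For large $m$, both LMIs therefore hold while (5) fails.

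## III. Conclusion

With the corrections of Remark 1, the stability results of [1] follow from the compactness of one solution map and the evaluation of the LMIs at one vector. Their feasibility follows from one scaling limit. The argument relies on linearity and a constant delay, and it does not compute the constant $D$. Lyapunov functionals remain useful for that purpose and for nonlinear problems such as [12].

## References

[1] R. Katz and E. Fridman, "Sub-predictors and classical predictors for finite-dimensional observer-based control of parabolic PDEs," *IEEE Control Systems Letters*, vol. 6, pp. 626–631, 2022. Equation numbers refer to arXiv:2104.13294.

[2] R. Curtain, "Finite-dimensional compensator design for parabolic distributed systems with point sensors and boundary input," *IEEE Trans. Automatic Control*, vol. 27, pp. 98–104, 1982.

[3] M. J. Balas, "Finite-dimensional controllers for linear distributed parameter systems: exponential stability using residual mode filters," *J. Math. Anal. Appl.*, vol. 133, pp. 283–296, 1988.

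[4] R. Katz and E. Fridman, "Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs," *Automatica*, vol. 122, 109285, 2020.

[5] R. Katz, I. Basre and E. Fridman, "Delayed finite-dimensional observer-based control of 1D heat equation under Neumann actuation," arXiv:2011.10780.

[6] L. Grüne and T. Meurer, "Finite-dimensional output stabilization for a class of linear distributed parameter systems – a small-gain approach," arXiv:2104.06102.

[7] A. Selivanov and E. Fridman, "Improved residual mode separation for finite-dimensional control of PDEs: application to the Euler–Bernoulli beam," arXiv:2308.05551.

[8] Z. Artstein, "Linear systems with delayed controls: a reduction," *IEEE Trans. Automatic Control*, vol. 27, pp. 869–879, 1982.

[9] A. Germani, C. Manes and P. Pepe, "A new approach to state observation of nonlinear systems with delayed output," *IEEE Trans. Automatic Control*, vol. 47, pp. 96–101, 2002.

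[10] M. Najafi, S. Hosseinnia, F. Sheikholeslam and M. Karimadini, "Closed-loop control of dead time systems via sequential sub-predictors," *Int. J. Control*, vol. 86, pp. 599–609, 2013.

[11] H. Lhachemi and C. Prieur, "Predictor-based output feedback stabilization of an input delayed parabolic PDE with boundary measurement," arXiv:2105.08431.

[12] R. Katz and E. Fridman, "Global finite-dimensional observer-based stabilization of a semilinear heat equation with large input delay," *Systems & Control Letters*, vol. 165, 105275, 2022.

[13] K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*. Springer, 2000.

[14] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems & Control Letters*, vol. 28, pp. 7–10, 1996.

[15] J. Zhang, C. R. Knospe and P. Tsiotras, "Stability of time-delay systems: equivalence between Lyapunov and scaled small-gain conditions," *IEEE Trans. Automatic Control*, vol. 46, pp. 482–486, 2001.

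[16] W. Rudin, *Functional Analysis*, 2nd ed. McGraw-Hill, 1991.
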